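\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label={\textnormal{(\alph*)}},leftmargin=*,nosep}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{On multiplicity-induced dominance for linear equations with a distributed delay: The role of P\'olya frequency kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with scalar linear equations of order $n$ in which the derivatives of order at most $m\le n$ act through a common delay distribution. For a single delay, a real characteristic root of the maximal multiplicity $m+n+1$ is known to be dominant. We extend this property, in the half-plane where the Laplace transform of the distribution converges, to every P\'olya frequency distribution with a positive dead time or at least $m+1$ exponential factors. For $m<n$ we obtain an explicit spectral gap, bounded below independently of $m$ and $n$. Conversely, no other distribution with a positive dead time has the dominance property for all $m<n$ and all positions of the root.
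\end{abstract}

\section{Introduction}

In biological and engineering models, a delayed signal seldom arrives at a single instant. Transport imposes a dead time, while diffusion, maturation, or the inertia of an actuator spreads the response over the later times. The delay is then described by a probability distribution. See \cite{Hale} for the general theory of delay equations and \cite{Bernard} for the influence of the distribution on stability in the first-order case.

Let $\mu$ be a Borel probability measure on $[0,\infty)$ and let $0\le m\le n$ be integers. We study the equation with real coefficients
\begin{equation}\label{Eq}
y^{(n)}(t)+\sum_{k=0}^{n-1}a_ky^{(k)}(t)+\sum_{k=0}^{m}\alpha_k\int_{[0,\infty)} y^{(k)}(t-\xi)\,d\mu(\xi)=0.
\end{equation}
We call $\tau=\min\operatorname{supp}\mu$ the \emph{dead time} of $\mu$. Let $G(s)=\int e^{-s\xi}\,d\mu(\xi)$ be the Laplace transform of $\mu$ and $\sigma\in[-\infty,0]$ its abscissa of convergence. The characteristic function of \eqref{Eq} is
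\begin{equation}\label{Delta}
\Delta(s)=P(s)+Q(s)G(s),\qquad \Real s>\sigma,
\end{equation}
where $P(s)=s^n+\sum_{k<n}a_ks^k$ and $Q(s)=\sum_{k\le m}\alpha_ks^k$. A \emph{pair} $(P,Q)$ always means two real polynomials of this form.

\begin{defn}
A root $s_0$ of $\Delta$ is \emph{dominant} if no root has a larger real part, and \emph{strictly dominant} if all the other roots have a smaller real part.
\end{defn}

The case of a single delay is $G(s)=e^{-\tau s}$ with $\tau>0$. For $m=n-1$, Mazanti, Boussaada, and Niculescu \cite{MBN20,MBN21} showed that exactly one choice of coefficients gives a prescribed real number the maximal multiplicity $2n$, and that this root is then strictly dominant. The phenomenon is known as \emph{multiplicity-induced dominance} (MID). The same authors extended it in \cite{BMN22a} to every $m\le n$, with multiplicity $m+n+1$, the dominance being strict for $m<n$. That theorem is the closest one to ours.

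Later work has mostly kept the delays pointwise. Conditions for the dominance of roots of lower multiplicity are given in \cite{BMNB,BMNM,BMN25}, and plants with real poles are treated in \cite{Balogh}. First-order equations with two delays, each with its own coefficient, are studied in \cite{Fueyo}.

The proofs in \cite{MBN21,BMN22a} identify $\Delta(s)/(s-s_0)^{m+n+1}$ with a Kummer function. This identification is specific to the exponential, and it leaves open whether MID survives when the delay is spread out. The answer involves the following class, which goes back to Schoenberg \cite{Schoenberg}.

\begin{defn}
The measure $\mu$ is a \emph{P\'olya frequency distribution} if $G=1/E$, where
\begin{equation}\label{PF}
E(s)=e^{\tau s}\prod_{j\ge1}(1+\theta_js),\qquad \tau\ge0,\quad \theta_1\ge\theta_2\ge\dots\ge0,\quad \sum_{j\ge1}\theta_j<\infty.
\end{equation}
\end{defn}

Such a delay is the sum of the dead time $\tau$ and of independent exponential delays with means $\theta_j$, and $\sigma=-1/\theta_1$ (with $\sigma=-\infty$ if $\theta_1=0$). The class contains single delays, shifted gamma distributions with integer shape, and the heat conduction kernel with $G(s)=1/\cosh\sqrt s$. We ask three questions.
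\begin{enumerate}[label={\textbf{(Q\arabic*)}}]
\item For a P\'olya frequency distribution, what is the largest multiplicity that can be given to a real number $s_0>\sigma$?
\item Is a root with this multiplicity dominant, and by what margin?
\item Does any other distribution have the MID property in all orders?
\end{enumerate}
Theorem~\ref{Main} answers (Q1) and (Q2) under a nondegeneracy assumption, which always holds if $\tau>0$. It contains the dominance theorems of \cite{MBN20,MBN21,BMN22a}. Theorem~\ref{Converse} answers (Q3) in the negative when the dead time is positive. The main tool for Theorem~\ref{Main} is a zero-free region for an integral depending on several complex variables (Proposition~\ref{Tube}).

Section~\ref{SecN2} compares two second-order equations. Section~\ref{SecMain} states and proves the results, and Section~\ref{SecEx} applies them to a diffusive delay.

\section{Motivating example: Two second-order equations}\label{SecN2}

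Take $n=2$ and $m=1$, so that four coefficients are available to create a quadruple root. First let $\mu$ have mass $7/8$ at $1$ and mass $1/8$ at $5$. Then $G(s)=1-\frac32s+2s^2-\frac{11}4s^3+\frac{79}{24}s^4+O(s^5)$, and a quadruple root at the origin is obtained with
\[
\Delta(s)=s^2+2s-16+(22s+16)\,\frac{7e^{-s}+e^{-5s}}{8}=-\frac{47}{6}s^4+O(s^5).
\]
This function is negative for small $s>0$ and tends to $+\infty$ as $s\to+\infty$. It therefore has a positive root, and MID fails.

Now let $G(s)=2e^{-s}/(s+2)$, which describes a unit dead time followed by an exponential delay of mean $1/2$. Since
\[
(11w^2-28w+30)(1+w)e^w=30+32w+\tfrac{49}{12}w^4+O(w^5),
\]
the substitution $w=s+1$ shows that $-1$ is a quadruple root of
\begin{equation}\label{ExGood}
\Delta(s)=s^2-\frac6{11}s+\frac{13}{11}-\frac{16s+31}{11e}\,G(s).
\end{equation}
Theorem~\ref{Main} will show that the other roots of \eqref{ExGood} satisfy $\Real s\le-4/3$. Both distributions have dead time $1$ and mean $3/2$, so these two quantities do not decide whether MID holds.

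\section{Main results}\label{SecMain}

Throughout, $M=m+n+1$. For real $x>\sigma$ we set
\[
h_k(x)=\frac{(-1)^kG^{(k)}(x)}{k!}=\frac1{k!}\int\xi^ke^{-x\xi}\,d\mu(\xi)\quad(k\ge0),\qquad h_k(x)=0\quad(k<0).
\]
Given $s_0$, we write $P(s_0-z)=\sum_{k=0}^np_kz^k$ and $Q(s_0-z)=\sum_{j=0}^mq_jz^j$, so that $p_n=(-1)^n$.

\begin{thm}\label{Main}
Let $\mu$ be the P\'olya frequency distribution given by \eqref{PF}, let $0\le m\le n$, and let $s_0>\sigma$ be real. Assume that $\tau>0$ or $\theta_{m+1}>0$.
\begin{enumerate}
\item The multiplicity of $s_0$ as a root of $\Delta$ is at most $M$. It equals $M$ for exactly one pair $(P,Q)$, namely the solution of
\begin{equation}\label{Coeffs}
\sum_{j=0}^mh_{n+i-j}(s_0)\,q_j=\begin{cases}(-1)^{n+1},&i=0,\\0,&1\le i\le m,\end{cases}
\qquad p_k=-\sum_{j=0}^mh_{k-j}(s_0)\,q_j\quad(0\le k<n).
\end{equation}
\item For this pair, $s_0$ is a dominant root of $\Delta$. If $m<n$, it is strictly dominant, and every other root $s$ satisfies
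\begin{equation}\label{Gap}
\Real s\le s_0-\delta,\qquad \delta=\Bigl(\frac{\tau}{n-m}+2\sum_{j\ge1}\frac{\theta_j}{1+\theta_js_0}\Bigr)^{-1}.
\end{equation}
The same bounds hold for all the zeros $s\ne s_0$ of the entire function $PE+Q$.
\end{enumerate}
\end{thm}

Logarithmic differentiation of \eqref{PF} gives $\delta\ge G(s_0)/(2|G'(s_0)|)$, a bound that involves neither $m$ nor $n$. The next theorem shows that, when the dead time is positive, the class of distributions cannot be enlarged.

\begin{thm}\label{Converse}
Let $\mu$ have a positive dead time, and assume that it is not a P\'olya frequency distribution. For every integer $d\ge1$ and every real $x_0>\sigma$, there exist $m\ge0$, $n\ge m+d$, and $s_0>x_0$ with the following properties.
\begin{enumerate}
\item The largest multiplicity that can be given to $s_0$ is $M$, and exactly one pair $(P,Q)$ attains it.
\item For this pair, $s_0$ is not dominant.
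\end{enumerate}
\end{thm}

Together, the two theorems give a characterization.

\begin{cor}\label{Char}
A distribution with a positive dead time is a P\'olya frequency distribution if and only if, for all $m<n$ and all pairs $(P,Q)$, every real root of $\Delta$ of multiplicity $m+n+1$ is dominant.
\end{cor}

For instance, a gamma distribution shifted by $\tau>0$ has this property exactly when its shape parameter is an integer, since otherwise $1/G$ is not entire. A distribution with compact support in $(0,\infty)$ has it only if it is a single delay, since $G$ is then entire.

Theorem~\ref{Main} also applies to single-delay equations whose multiple root does not have maximal multiplicity.

\begin{cor}\label{Lower}
Let $\tau>0$, let $(P_0,Q_0)$ be a pair, and let $0\le\ell\le n-m$. Assume that $s_0\in\mathbb R$ is a root of multiplicity at least $m+n+1-\ell$ of $\Delta_0(s)=P_0(s)+e^{-\tau s}Q_0(s)$, and that $P_0$ has $\ell$ real roots $\lambda_1,\dots,\lambda_\ell<s_0$, counted with multiplicity. Then $s_0$ is a dominant root of $\Delta_0$. If $\ell<n-m$, every other root satisfies
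\[
\Real s\le s_0-\Bigl(\frac{\tau}{n-m-\ell}+\sum_{j=1}^{\ell}\frac2{s_0-\lambda_j}\Bigr)^{-1}.
\]
\end{cor}

\begin{proof}
A translation reduces the problem to $s_0=0$. Write $P_0(s)=P(s)\prod_j(s-\lambda_j)$, and put $c=\prod_j(-\lambda_j)$ and $E(s)=e^{\tau s}\prod_j(1-s/\lambda_j)$. Then $e^{\tau s}\Delta_0/c=PE+Q_0/c$, and Theorem~\ref{Main} applies with $n-\ell$ in place of $n$.
\end{proof}

\begin{rem}
Theorem~\ref{Converse} and Corollary~\ref{Char} are false without the assumption $\tau>0$. If $G(s)=(1+e^{-s})/2$ and $m<n$, then $\Delta=(P+Q/2)+e^{-s}Q/2$ has a single delay, so MID holds, although $1/G$ is not entire. We do not classify the distributions with $\tau=0$. Nor does Theorem~\ref{Converse} assert that a failure can always be found with $m=n-1$ or with $s_0<0$.
\end{rem}

\subsection{Assignment of the multiple root and factorization}

For integers $a,b\ge0$, consider the Toeplitz determinants
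\[
T_{a,b}(x)=\det\bigl(h_{b+i-j}(x)\bigr)_{0\le i,j<a},\qquad T_{0,b}=1.
\]
For the sequence $\tau^k/k!$ in place of $h_k(x)$, the determinant has the classical value
\begin{equation}\label{Cab}
c_{a,b}\,\tau^{ab},\qquad c_{a,b}=\prod_{i=0}^{a-1}\frac{i!}{(b+i)!}>0.
\end{equation}
The first lemma only uses that $G$ is holomorphic near $s_0$, with real Taylor coefficients.

\begin{lem}\label{Linear}
The number $s_0$ is a root of $\Delta$ of multiplicity at least $M$ if and only if \eqref{Coeffs} holds. If $T_{m+1,n}(s_0)\neq0$, this system has a unique solution. If moreover $T_{m+1,n+1}(s_0)\ne0$, the multiplicity is exactly $M$.
\end{lem}

\begin{proof}
The coefficient of $z^k$ in $\Delta(s_0-z)$ is $p_k+\sum_jh_{k-j}(s_0)q_j$, where $p_k=0$ for $k>n$. Its vanishing for $0\le k\le m+n$ is \eqref{Coeffs}, and the system for $(q_j)$ has determinant $T_{m+1,n}(s_0)$. If the multiplicity exceeds $M$, the nonzero vector $(q_j)$ satisfies $\sum_jh_{n+1+i-j}(s_0)q_j=0$ for $0\le i\le m$, which forces $T_{m+1,n+1}(s_0)=0$.
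\end{proof}

The next lemma replaces the Kummer factorization of \cite{MBN21,BMN22a}. The idea of combining real-rootedness with an integral factorization appears, for a single delay, in \cite{Balogh}. For $N\ge0$ and $(x,z_1,\dots,z_N)\in\mathbb C^{N+1}$, put
\[
F(x,z_1,\dots,z_N)=\int_0^1t^n(1-t)^me^{xt}\prod_{j=1}^N(1+z_jt)\,dt.
\]

\begin{lem}\label{Factor}
Let $\tau,\beta_1,\dots,\beta_N>0$, and let $p,q$ be real polynomials with $\deg p=n$ and $\deg q\le m$. Assume that
\[
R(w)=p(w)\,e^{\tau w}\prod_{j=1}^N(1+\beta_jw)+q(w)
\]
vanishes to order at least $M$ at $0$. Then there exist $C\neq0$ and $\gamma_j\in(0,\beta_j]$ such that
\[
R(w)=Cw^MF(\tau w,\gamma_1w,\dots,\gamma_Nw).
\]
\end{lem}

\begin{proof}
Let $g$ be the product of $e^{\tau w}$ and a nonzero real polynomial, and let $x_1,\dots,x_N$ be real zeros of $g$, each listed at most as often as its multiplicity. A point listed $k$ times is a zero of $g'$ of multiplicity at least $k-1$. By Rolle's theorem, $g'$ also vanishes strictly between this point and the next listed point on its left. For the leftmost point we use $g(-\infty)=0$ instead. Hence $g'$ has a list of real zeros $x_1',\dots,x_N'$ of the same kind, with $x'_j\le x_j$.

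Apply this $m+1$ times, starting with $g=R-q$ and $x_j=-1/\beta_j$. We find that $R^{(m+1)}=g^{(m+1)}$ has $N$ zeros $-1/\gamma_j\le-1/\beta_j$. It also vanishes at $0$ to order at least $M-m-1=n$. Since $e^{-\tau w}R^{(m+1)}(w)$ is a polynomial of degree exactly $n+N$, these are all its zeros, and
\[
R^{(m+1)}(w)=C'w^ne^{\tau w}\prod_{j=1}^N(1+\gamma_jw),\qquad C'\ne0.
\]
The conclusion follows from Taylor's formula $R(w)=\frac{w^{m+1}}{m!}\int_0^1(1-t)^mR^{(m+1)}(tw)\,dt$.
\end{proof}

\subsection{A priori bounds on the zeros of $F$}

The numbers $\gamma_j$ are not explicit, so we treat the arguments of $F$ as independent variables.

\begin{prop}\label{Tube}
Let $0\le m\le n$.
\begin{enumerate}
\item The function $F$ does not vanish if $\Real x>-(n-m)$ and $\Real z_j\ge0$ for all $j$.
\item Let $m<n$, and let $\kappa_0,\dots,\kappa_N\ge0$ have sum $1$. Then $F$ does not vanish if $\Real x>-(n-m)\kappa_0$ and $\Real z_j>-\kappa_j/2$ for all $j$.
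\end{enumerate}
\end{prop}

The proof needs three lemmas. The first is the case $N=0$, and we do not claim it as new. Tsvetkov \cite{Tsvetkov} stated such a bound without proof for general Whittaker functions, and Saff and Varga \cite{SaffVarga} used it. The general statement is false \cite{BMN22b}, so we prove the case we need by Hille's method \cite{Hille}, which is also the method of \cite{SaffVarga,BMN22b}.

\begin{lem}\label{Kummer}
For $0\le m\le n$, the function $K(x)=\int_0^1t^n(1-t)^me^{xt}\,dt$ has no zero with $\Real x>-(n-m)$.
\end{lem}

\begin{proof}
Put $k=(m+n+2)/2\ge1$. The function $K$ solves Kummer's equation $xK''+(2k-x)K'-(n+1)K=0$, as is seen by integrating the $t$-derivative of $t^{n+1}(1-t)^{m+1}e^{xt}$ over $[0,1]$. Let $K(\zeta)=0$. Since $K>0$ on $\mathbb R$, we have $\Imag\zeta\neq0$. The function $Y(t)=t^ke^{-t\zeta/2}K(t\zeta)$ is of class $C^1$ on $[0,1]$, vanishes at both endpoints, and satisfies
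\[
Y''=\Bigl(\frac{\zeta^2}4+\frac{(n-m)\zeta}{2t}+\frac{k(k-1)}{t^2}\Bigr)Y\quad\text{on }(0,1].
\]
Multiply by $\overline Y$ and integrate. The integrals converge because $Y(t)=O(t)$, and the left-hand side gives the real number $-\int_0^1|Y'|^2dt$. Taking imaginary parts and dividing by $\frac12\Imag\zeta$, we get
\[
\int_0^1\Bigl(\Real\zeta+\frac{n-m}{t}\Bigr)|Y(t)|^2dt=0.
\]
Since $1/t\ge1$, this implies $\Real\zeta\le-(n-m)$.
\end{proof}

For a complex polynomial $r$, let $u_r(x)=\int_0^1t^m(1-t)^mr(t)e^{xt}\,dt$. Repeated integration by parts gives, as $|x|\to\infty$,
\begin{equation}\label{Asym}
u_r(x)=\frac{m!}{x^{m+1}}\Bigl[r(1)e^x-(-1)^mr(0)+O\Bigl(\frac{1+|e^x|}{|x|}\Bigr)\Bigr].
\end{equation}
The second lemma allows us to insert factors in the integral. Its proof is a classical reflection argument for functions of exponential type (compare \cite[Chapter 7]{Boas}).

\begin{lem}\label{Insert}
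Let $c\in\mathbb R$. Assume that $r(1)\ne0$, that $|r(0)|\le e^c|r(1)|$, and that $u_r$ has no zero with $\Real x>c$. Then the polynomials $t\,r(t)$ and $(1+zt)r(t)$, for $\Real z\ge0$, satisfy the same three conditions.
\end{lem}

\begin{proof}
The first two conditions are inherited because $|1+z|\ge1$. For the third, write $u=u_r$, fix $c'>c$, and consider
\[
\varphi(x)=e^{x-c'}\,\overline{u(2c'-\bar x)}\big/u(x).
\]
This function is holomorphic for $\Real x>c$ and has modulus $1$ on the line $\Real x=c'$. For $\Real x\ge c'$ we have
\[
|r(1)e^x-(-1)^mr(0)|\ge(1-e^{c-c'})\,|r(1)e^x|.
\]
Thus, for large $|x|$ in this half-plane, \eqref{Asym} gives $|u(x)|\ge C_1|e^x||x|^{-m-1}$ and $|u(2c'-\bar x)|\le C_2|x|^{-m-1}$, with $C_1,C_2>0$. Hence $\varphi$ is bounded for $\Real x\ge c'$, and $|\varphi|\le1$ there by the Phragm\'en--Lindel\"of principle.

It follows that $e^{\varepsilon}|u(x-\varepsilon)|\le|u(x+\varepsilon)|$ for $\Real x=c'$ and $\varepsilon>0$. Taking logarithms, dividing by $\varepsilon$, and letting $\varepsilon\to0$, we obtain $\Real(u'/u)\ge1/2$ on this line. As $c'>c$ is arbitrary, this holds for all $\Real x>c$. Therefore neither $u'$ nor $u+zu'$, with $\Real z\geq0$, vanishes for $\Real x>c$. These are the functions associated with $t\,r(t)$ and $(1+zt)r(t)$.
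\end{proof}

The third lemma lets one variable $z_j$ cross the imaginary axis, by an amount independent of $m$. It concerns a ratio of contiguous Kummer functions; such ratios were also used by Wynn \cite{Wynn} to locate zeros.

\begin{lem}\label{Half}
If $\Real x>0$ and $\Real z>-1/2$, then $\int_0^1t^{m+1}(1-t)^m(1+zt)e^{xt}\,dt\neq0$.
\end{lem}

\begin{proof}
Define
\[
J_k(x)=\int_0^1t^k(1-t)^ke^{x(t-1/2)}dt,\qquad U(x)=\int_0^1t^{m+2}(1-t)^me^{x(t-1/2)}dt.
\]
The integral in the statement equals $e^{x/2}\bigl(J_{m+1}(x)+(1+z)U(x)\bigr)$, and $U$ has no zero with $\Real x>-2$ by Lemma~\ref{Kummer}. Since $\Real(1+z)>1/2$, it suffices to show that $v=J_{m+1}/U$ satisfies $\Real v\ge-1/2$ for $\Real x\ge0$. By \eqref{Asym}, used with the indices $m+1$ and $m$, the function $v$ tends to $0$ at infinity in this half-plane. By the minimum principle, we need only consider $x=i\omega$ with $\omega\in\mathbb R$. At such a point all the $J_k$ are real, by the symmetry $t\mapsto1-t$.

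The identity $t^2=\frac12-t(1-t)+(t-\frac12)$ and an integration by parts give
\[
U=\tfrac12J_m-J_{m+1}+\frac{x}{2(m+1)}J_{m+1}.
\]
With $A=\frac12J_m(i\omega)-J_{m+1}(i\omega)$, $B=J_{m+1}(i\omega)$, and $\eta=\omega/(2m+2)$, we obtain
\[
\Real v(i\omega)=\frac{AB}{A^2+\eta^2B^2}.
\]
This is at least $-1/2$ if $|\eta|\ge1$.

Suppose now that $|\eta|<1$. We claim that
\begin{equation}\label{Ratio}
J_k(i\omega)\ge2J_{k+1}(i\omega)>0\qquad\text{for all }k\ge m.
\end{equation}
As $k\to\infty$, the normalized weight $t^k(1-t)^k/J_k(0)$ concentrates at $1/2$, so $J_k(i\omega)/J_k(0)\to1$. Moreover $J_k(0)/J_{k+1}(0)=(4k+6)/(k+1)>4$. Hence the inequalities in \eqref{Ratio} hold for all large $k$. Integrating $x^2J_{k+2}(x)$ by parts twice gives
\[
J_k(i\omega)=\frac{4k+6}{k+1}J_{k+1}(i\omega)-\frac{\omega^2}{(k+1)(k+2)}J_{k+2}(i\omega).
\]
For $k\ge m$ the last fraction is less than $4$. So, if $J_{k+1}\ge2J_{k+2}>0$ at $i\omega$, then $J_k\ge4J_{k+1}-4J_{k+2}\ge2J_{k+1}>0$ there. Downward induction proves \eqref{Ratio}. The case $k=m$ gives $A\ge0$ and $B>0$, whence $\Real v(i\omega)\ge0$.
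\end{proof}

To combine these bounds we use Bochner's tube theorem \cite[Theorem 2.5.10]{Hormander}: if $\Omega\subset\mathbb R^{N+1}$ is open and connected, every holomorphic function on $\Omega+i\mathbb R^{N+1}$ extends holomorphically to $\operatorname{conv}(\Omega)+i\mathbb R^{N+1}$.

\begin{proof}[Proof of Proposition~\ref{Tube}]
By Lemma~\ref{Kummer}, the polynomial $r(t)=t^{n-m}$ satisfies the assumptions of Lemma~\ref{Insert} with $c=m-n$, both for $m<n$ and for $m=n$. Inserting the factors $1+z_jt$ one at a time proves (a).

Let $m<n$, fix $k\in\{1,\dots,N\}$, and let $\Real z_k>-1/2$. By Lemma~\ref{Half}, the polynomial $r(t)=t(1+z_kt)$ satisfies the assumptions of Lemma~\ref{Insert} with $c=0$. Insert $n-m-1$ factors $t$ and the factors $1+z_jt$ for $j\ne k$. This shows that $F\ne0$ when $\Real x>0$, $\Real z_k>-1/2$, and $\Real z_j\ge0$ for $j\neq k$.

Let $e_0,\dots,e_N$ be the canonical basis of $\mathbb R^{N+1}$, and put $v_0=-(n-m)e_0$ and $v_k=-e_k/2$ for $k\ge1$. We have shown that $1/F$ is holomorphic on the tube over
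\[
\Omega=\bigcup_{k=0}^N\bigl(v_k+(0,\infty)^{N+1}\bigr).
\]
This set is open and connected, being a union of open convex sets that all contain $(0,\infty)^{N+1}$. So $1/F$ has a holomorphic extension $H$ to the tube over $\operatorname{conv}(\Omega)$. By the identity theorem, $HF=1$ on that tube, and $F$ does not vanish on it. Finally, $\operatorname{conv}(\Omega)$ contains $\sum_k\kappa_kv_k+(0,\infty)^{N+1}$, which proves (b).
\end{proof}

\subsection{Dominance for P\'olya frequency distributions}

\begin{proof}[Proof of Theorem~\ref{Main}]
Put $\beta_j=\theta_j/(1+\theta_js_0)$. Since $s_0>\sigma$, these numbers are nonnegative and summable, and
\[
\frac{G(s_0)}{G(s_0+w)}=e^{\tau w}\prod_{j\ge1}(1+\beta_jw).
\]

Part (a) amounts to the normality of the Pad\'e table of a totally positive sequence, which is classical \cite{ArmsEdrei}. We recall an argument. Near $z=0$,
\[
\sum_{k\ge0}\frac{h_k(s_0)}{G(s_0)}z^k=\lim_{N\to\infty}\Bigl(1-\frac{\tau z}N\Bigr)^{-N}\prod_{j=1}^N(1-\beta_jz)^{-1}.
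\]
By the Jacobi--Trudi identity \cite[Chapter I]{Macdonald}, $T_{a,b}(s_0)/G(s_0)^a$ is therefore the limit of the Schur polynomial of the partition with $a$ parts equal to $b$, evaluated at $\beta_1,\dots,\beta_N$ and $N$ copies of $\tau/N$. Schur polynomials have nonnegative coefficients, so setting some variables to zero gives a lower bound. Keeping only $\beta_1,\dots,\beta_a$, or only the copies of $\tau/N$, we obtain, for $a,b\ge1$,
\[
T_{a,b}(s_0)\ge G(s_0)^a\max\bigl\{(\beta_1\cdots\beta_a)^b,\ c_{a,b}\tau^{ab}\bigr\}.
\]
Also $T_{a,0}=G^a$. Hence $T_{m+1,b}(s_0)>0$ for every $b\ge0$, and Lemma~\ref{Linear} proves (a).

For (b), put $\tau_N=\tau+1/N$ and $E_N(w)=e^{\tau_Nw}\prod_{j\le N}(1+\beta_jw)$. The Taylor coefficients at $s_0$ of $G(s_0)/E_N(s-s_0)$ converge to those of $G$. For large $N$, the system \eqref{Coeffs} for this function thus has a unique solution $(P_N,Q_N)$, which converges to $(P,Q)$. By Lemma~\ref{Linear},
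\[
f_N(w)=w^{-M}\bigl(P_N(s_0+w)E_N(w)+G(s_0)Q_N(s_0+w)\bigr)
\]
is entire. These functions converge uniformly on circles centered at $0$, and hence locally uniformly in $\mathbb C$, to
\[
f(w)=G(s_0)\,w^{-M}(PE+Q)(s_0+w).
\]
By (a), $f(0)\ne0$. Omit from now on the indices with $\beta_j=0$. By Lemma~\ref{Factor}, $f_N(w)$ is a nonzero multiple of $F\bigl(\tau_Nw,(\gamma_jw)_{j\le N}\bigr)$, for some $\gamma_j\in(0,\beta_j]$ depending on $N$.

Proposition~\ref{Tube}(a) shows that $f_N$ has no zero with $\Real w>0$. By Hurwitz's theorem neither has $f$, so $s_0$ is dominant. If $m<n$, put
\[
\delta_N=\Bigl(\frac{\tau_N}{n-m}+2\sum_{j\le N}\beta_j\Bigr)^{-1},\qquad \kappa_0=\frac{\tau_N\delta_N}{n-m},\qquad\kappa_j=2\beta_j\delta_N\quad(1\le j\le N).
\]
These weights have sum $1$. If $\Real w>-\delta_N$, then $\Real(\tau_Nw)>-(n-m)\kappa_0$ and $\Real(\gamma_jw)>-\gamma_j\delta_N\ge-\kappa_j/2$, so $f_N(w)\ne0$ by Proposition~\ref{Tube}(b). Since $\delta_N\to\delta$, Hurwitz's theorem shows that $f$ has no zero with $\Real w>-\delta$. This is \eqref{Gap}.
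\end{proof}

\subsection{Loss of dominance for the other distributions}

In this subsection $\mu$ is any distribution with dead time $\tau>0$. For $\varepsilon>0$ and $x\ge1$ we have $G(x)\ge\mu([\tau,\tau+\varepsilon])\,e^{-x(\tau+\varepsilon)}$, and this mass is positive. The contribution of $\xi>\tau+2\varepsilon$ to $h_k(x)$ is $O(e^{-x(\tau+2\varepsilon)})$. Hence $h_k(x)/G(x)\to\tau^k/k!$ as $x\to+\infty$, and by \eqref{Cab},
\begin{equation}\label{Infinity}
\frac{T_{a,b}(x)}{G(x)^a}\to c_{a,b}\tau^{ab}>0,\qquad G(x)\to0\qquad(x\to+\infty).
\end{equation}
In particular, the real-analytic functions $T_{a,b}$ have isolated zeros in $(\sigma,\infty)$.

The determinants $T_{a,b}$ are Wronskians, up to constant factors:
\begin{equation}\label{Wronskian}
W(1,s,\dots,s^{b-1},G,sG,\dots,s^{a-1}G)(x)=(-1)^{ab}\Bigl(\prod_{k=0}^{a+b-1}k!\Bigr)T_{a,b}(x).
\end{equation}
Indeed, replacing each $s^k$ by $(s-x)^k$ does not change the Wronskian. The matrix of Taylor coefficients at $x$ then becomes block triangular, and its diagonal blocks are the identity and $\bigl((-1)^{b+i-j}h_{b+i-j}(x)\bigr)_{0\le i,j<a}$.

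We first show that MID fails next to a zero of one of these determinants.

\begin{lem}\label{Crossing}
Assume that $T_{m+1,n+1}(x_*)=0$ for some $x_*>\sigma$. Then every $s_0<x_*$ close enough to $x_*$ has properties (a) and (b) of Theorem~\ref{Converse}.
\end{lem}

\begin{proof}
For $x\neq x_*$ near $x_*$, both $T_{m+1,n}(x)$ and $T_{m+1,n+1}(x)$ are nonzero. By Lemma~\ref{Linear}, property (a) holds at $s_0=x$. Let $\Delta_x$ be the corresponding characteristic function, and put $f_x(s)=\Delta_x(s)/(s-x)^M$.

Let $u=(1,\dots,s^n,G,\dots,s^mG)$, let $V$ be the real span of these $M+1$ functions, and let $W$ be their Wronskian. By \eqref{Wronskian}, $W(x)\ne0$, so the elements of $V$ vanishing at $x$ to order at least $M$ form a line. This line contains $\Delta_x$ and
\[
\Psi(s)=\det\bigl(u(x),u'(x),\dots,u^{(M-1)}(x),u(s)\bigr).
\]
We have $\Psi^{(M)}(x)=W(x)$ and $\Psi^{(M+1)}(x)=W'(x)$. Since $x_*$ is a zero of finite order of $W$,
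\begin{equation}\label{Blow}
\frac{f_x'(x)}{f_x(x)}=\frac{W'(x)}{(M+1)W(x)}\longrightarrow-\infty\qquad\text{as }x\uparrow x_*.
\end{equation}

Suppose that $x_\nu\uparrow x_*$ and that each $x_\nu$ is a dominant root of $\Delta_{x_\nu}$. As $V$ has finite dimension, we may pass to a subsequence and choose $C_\nu>0$ so that $C_\nu\Delta_{x_\nu}$ converges to a nonzero element of $V$. By the maximum principle, $g_\nu=C_\nu f_{x_\nu}$ then converges locally uniformly for $\Real s>\sigma$ to a holomorphic function $g\not\equiv0$. Choose a closed disc $D$ in this half-plane, centered at $x_*$, such that $g$ has no zero on $\partial D$. For large $\nu$, the residue theorem gives
\[
\frac{g_\nu'(x_\nu)}{g_\nu(x_\nu)}=\sum_{\zeta}\frac1{x_\nu-\zeta}+\frac1{2\pi i}\oint_{\partial D}\frac{g_\nu'(s)}{g_\nu(s)}\,\frac{ds}{s-x_\nu},
\]
where $\zeta$ runs over the zeros of $g_\nu$ in $D$, with multiplicity. The integral is bounded in $\nu$, and by dominance each term of the sum has a nonnegative real part. This contradicts \eqref{Blow}.
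\end{proof}

For $n-m\ge d$, Lemma~\ref{Crossing} only concerns the determinants with $b-a\ge d$. The dead time allows us to reach all the others.

\begin{lem}\label{Descent}
Let $x_0>\sigma$ and $d\in\mathbb Z$. If $T_{a,b}>0$ on $(x_0,\infty)$ whenever $b-a\ge d$, then $T_{a,b}>0$ on $(x_0,\infty)$ for all $a,b\ge0$.
\end{lem}

\begin{proof}
By induction, it is enough to lower $d$ by one. Since $T_{0,b}=1$, we must show that $T_{a+1,b}>0$ when $a,b\ge0$ and $b-a=d$. Jacobi's identity for the Wronskians of a list of functions $u$ and two further functions $f,g$ reads
\[
\Bigl(\frac{W(u,g)}{W(u,f)}\Bigr)'=\frac{W(u)\,W(u,f,g)}{W(u,f)^2}.
\]
Take for $u$ the list in \eqref{Wronskian}, and take $f=s^b$ and $g=s^aG$. This gives
\[
\Bigl(\frac{T_{a+1,b}}{T_{a,b+1}}\Bigr)'=-(a+b+1)\,\frac{T_{a,b}\,T_{a+1,b+1}}{T_{a,b+1}^2}.
\]
The three determinants on the right are positive on $(x_0,\infty)$ by assumption. So $T_{a+1,b}/T_{a,b+1}$ is strictly decreasing there. By \eqref{Infinity} it tends to $0$ at $+\infty$, and it is therefore positive.
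\end{proof}

We conclude with two classical results on total positivity.
\begin{enumerate}[label={\textnormal{(T\arabic*)}}]
\item Suppose that, in a square upper triangular matrix, every minor formed with the first $a$ rows and $a$ consecutive columns is positive, for every $a$. Then all the minors of the matrix are nonnegative (\cite{Cryer}; see also \cite[Chapter 2]{Pinkus}).
\item Let $h_0>0$ and $h_k=0$ for $k<0$, and suppose that all the minors of $(h_{j-i})_{i,j\ge0}$ are nonnegative. Then, near $z=0$,
\[
\sum_{k\ge0}h_kz^k=h_0\,e^{\gamma z}\prod_{j\ge1}\frac{1+\rho_jz}{1-\beta_jz},
\]
with $\gamma,\rho_j,\beta_j\ge0$ and $\sum_j(\rho_j+\beta_j)<\infty$ \cite{ASW,Edrei}.
\end{enumerate}
The last step below, which recognizes a P\'olya frequency distribution from its moments, is essentially due to Karlin, Proschan, and Barlow \cite{KPB}.

\begin{proof}[Proof of Theorem~\ref{Converse}]
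Suppose that the conclusion fails for some $d$ and $x_0$. By Lemma~\ref{Crossing}, $T_{a,b}$ has no zero in $(x_0,\infty)$ when $a\ge1$ and $b-a\ge d$. By \eqref{Infinity} these determinants are positive there, and by Lemma~\ref{Descent} so are all the $T_{a,b}$.

Fix $x>\max\{x_0,0\}$. The minor of $(h_{j-i}(x))_{i,j\ge0}$ with rows $0,\dots,a-1$ and columns $b,\dots,b+a-1$ is $T_{a,b}(x)$. Thus (T1) applies to every leading square block of this matrix, and (T2) applies to the series $G(x-z)=\sum_kh_k(x)z^k$. By analytic continuation,
\[
G(s)\prod_{j}\bigl(1+\beta_j(s-x)\bigr)=G(x)\,e^{-\gamma(s-x)}\prod_j\bigl(1-\rho_j(s-x)\bigr),\qquad\Real s>\sigma.
\]
The left-hand side is positive for real $s\ge x$, so every $\rho_j$ is zero. Hence $G=1/E$, where
\[
E(s)=G(x)^{-1}e^{\gamma(s-x)}\prod_j\bigl(1+\beta_j(s-x)\bigr).
\]
Since $0<G\le1$ on $(0,\infty)$ and $G(0^+)=1$, the function $E$ has no zero in $[0,\infty)$, and $E(0)=1$. In particular $\beta_jx<1$ for every $j$. The numbers $\theta_j=\beta_j/(1-\beta_jx)$ are then nonnegative and summable, and $E(s)=e^{\gamma s}\prod_j(1+\theta_js)$. So $\mu$ is a P\'olya frequency distribution, contrary to the assumption.
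\end{proof}

\section{Illustrative example}\label{SecEx}

Suppose that the feedback signal sets the temperature at one end of a rod of unit length and diffusivity, and is read at the other end, which is insulated. The transfer function is
\[
G(s)=\frac1{\cosh\sqrt s}=\prod_{j\ge1}\Bigl(1+\frac{4s}{(2j-1)^2\pi^2}\Bigr)^{-1},\qquad\sigma=-\frac{\pi^2}4.
\]
Here $\tau=0$ and all the $\theta_j$ are positive, so Theorem~\ref{Main} applies for all $m\le n$, although $\Delta$ is not a quasipolynomial. Choose $s_0=-1$. With $E(s)=\cosh\sqrt s$,
\[
\sum_{j\ge1}\frac{\theta_j}{1+\theta_js_0}=\frac{E'(-1)}{E(-1)}=\frac{\tan1}2.
\]
For any $m<n$, the coefficients \eqref{Coeffs} make $-1$ a root of multiplicity $m+n+1$, and every other root satisfies
\[
\Real s\le-1-\cot1<-1.64.
\]
If a transport delay $\tau$ is placed in series with the rod and the coefficients are recomputed from \eqref{Coeffs}, the bound becomes $\Real s\le-1-\bigl(\tau/(n-m)+\tan1\bigr)^{-1}$.

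\end{document}
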